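# Conjugate Natural Selection over Long Horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Raab, de Alfaro and Liu showed that Fisher-Rao natural gradient descent (FR-NGD) on a parametric manifold has the velocity closest to that of the replicator equation. We extend this optimality from velocities to trajectories. While the replicator solution stays near the manifold, we bound the Kullback-Leibler error of FR-NGD by that of the globally best member of the manifold, plus a sharp excess term that depends on the path. A feedback correction makes the excess arbitrarily small, uniformly in time. The loss may be non-convex and time-dependent, and for Gaussian families the constants are absolute. We also find the exact long-run cost of the uncorrected flow for Gaussians on $\mathbb R^d$. For smooth, strongly convex losses with nonzero third derivative at the minimizer, its error relative to the best Gaussian grows like $\frac{d+2}{2}\log^2 t$ in the worst case. For the corrected flow, this ratio tends to one.

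**Keywords:** replicator equation · natural gradient · oracle inequality · mixture curvature · variational inference

## 1 Introduction

Selection is cumulative. The composition of a population records every loss that its hypotheses $h\in\mathcal H$ have suffered so far. The standard model of this process is the replicator equation,
$$\dot\rho^\star_t(h)=\rho^\star_t(h)\big[\mathrm E_{\rho^\star_t}L_t-L_t(h)\big].$$
When $\mathcal H$ is large, one replaces $\rho^\star_t$ by a member $\rho_t$ of a parametric manifold $\mathcal M$. Raab et al. (2022) proved that, among the velocities available on $\mathcal M$, Fisher-Rao natural gradient descent (FR-NGD) chooses the one nearest to the replicator velocity. They call this fact *conjugate natural selection*. **Their theorem concerns a single instant**, and does not compare $\rho_t$ with $\rho^\star_t$.

Does the best velocity produce the best trajectory? The natural competitor is an oracle that sees $\rho^\star_t$ and picks the nearest member of $\mathcal M$ afresh at every time. FR-NGD is at a disadvantage: a component of the loss that it discarded earlier may become representable after the manifold has turned.

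**Our central result bounds the gap between FR-NGD and this oracle along the entire trajectory** (Theorem 1). The bound is sharp (Theorem 2), and on a finite space the gap vanishes for all losses exactly when $\mathcal M$ is a mixture family (Theorem 3). The central result also covers a corrected flow, which we call *anchored*. **The anchored flow comes arbitrarily close to the oracle, however long it runs**, provided that $\rho_t^\star$ stays within a fixed distance of $\mathcal M$.

These results have two consequences. First, instantaneous optimality can cost an unbounded factor, even for Gaussians and a fixed, strongly convex loss. We compute that factor exactly (Section 3.1). Second, for a fixed loss, the cost can be removed by a vector field that uses the same loss evaluations as FR-NGD. Section 4 interprets the results for Bayesian inference.

### 1.1 Related Work

The least-squares property of the natural gradient appears in Raab et al. (2022) and Nurbekyan et al. (2022), and it underlies the projection filter of Brigo et al. (1998). Anderson et al. (2024) use a Gaussian approximation of replicator dynamics for optimization. On mixture families, the flow is known to follow the entropic central path (Alvarez et al., 2004; Müller et al., 2024, Prop. 2.2). This is the "if" half of our Theorem 3. For general parameterizations, Müller et al. (2024) bound the optimization error in terms of the projection residual. We know of no earlier bound on the gap between FR-NGD and the best approximation of the replicator solution on a general curved manifold.

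The closest results in form concern the Dirac-Frenkel principle in a fixed Hilbert space. Lubich (2005) and Koch and Lubich (2007) compare projected dynamics with the best approximation, with constants that grow exponentially in time. Feppon and Lermusiaux (2018) describe the motion of the best low-rank approximation through curvature. We take from these works the idea that curvature converts normal error into tangential error. In our setting the metric moves with the flow, the error is a divergence, and the relevant curvature is that of the mixture connection (Amari and Nagaoka, 2000).

Feedback correction is an established device (Baumgarte, 1972; Fazlyab et al., 2018), and our correction term is the natural-gradient step of variational inference (Khan and Rue, 2021). Our contribution is the guarantee against the global optimum, without convexity.

For Gaussians and a fixed target, Katsevich and Rigollet (2024) study the accuracy of the best approximation, and Lai and Chen (2026) prove convergence rates towards it. Lee et al. (2025, 2026) bound the distance from sequential Gaussian updates to the posterior, in discrete time and with random data. Those bounds neither imply ours nor follow from them.

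## 2 Preliminaries

We fix notation in Section 2.1, solve the replicator equation in Section 2.2, and introduce the flows and their geometry in Section 2.3. Proofs are deferred to Appendix A.

### 2.1 Setting

Hypotheses range over a measure space $\mathcal H$, and all densities are positive. The manifold is $\mathcal M=\{\rho(\cdot\,;\theta):\theta\in\Theta\}$, where $\Theta\subseteq\mathbb R^n$ is open and $\rho$ is twice continuously differentiable in $\theta$. We write $\partial_i=\partial/\partial\theta^i$ and sum over paired upper and lower indices.

Unmarked expectations and norms refer to the current $\rho\in\mathcal M$. Thus $\|f\|_r$ is the norm of $L^r(\rho)$ and $\|f\|=\|f\|_2$, while $\|f\|_{r,\nu}$ is the norm of $L^r(\nu)$. Single bars denote Euclidean or Frobenius norms. The Hellinger distance is $\delta(\nu,p)=\big(\int(\sqrt\nu-\sqrt p)^2\big)^{1/2}$. It satisfies $\delta(\nu,p)^2\le\mathrm{KL}(\nu\|p)$.

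**Table 1: Variables**

| Symbol | Meaning |
|---|---|
| $\rho_t^\star$, $\rho_t$ | the replicator solution and its approximation in $\mathcal M$ |
| $\mathcal T_\rho$, $\Pi$ | the span of the scores and the projection onto it |
| $v_t$ | the velocity $\frac{d}{dt}\log\rho_t$ |
| $g_t$, $a_t$ | the error $\log(\rho_t/\rho_t^\star)$ and its tangential part $\Pi g_t$ |
| $\lambda_t$ | the anchoring rate (Definition 1) |
| $B$, $\Gamma$ | mixture curvature and transport gain (Definition 2) |
| $D_t$, $D^\star_t$ | the errors of the flow and of the oracle (Definition 4) |

### 2.2 Replicator Dynamics

Let $L_t$ be piecewise continuous in $t$. Time derivatives are taken away from its jumps. Started at $\rho_0\in\mathcal M$, the replicator equation has the solution
$$\rho^\star_t\propto\rho_0\exp\Big(-\int_0^tL_s\,ds\Big).\tag{1}$$
We assume that this density is normalizable and is continuous in $t$ with respect to $\delta$.

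### 2.3 Fisher-Rao Natural Gradient Descent

The scores $s_i=\partial_i\log\rho$ have mean zero and span a space $\mathcal T_\rho\subset L^2(\rho)$. We assume that the Fisher matrix $\mathcal I_{ij}=\mathrm E[s_is_j]$ is invertible. The orthogonal projection onto $\mathcal T_\rho$ is $\Pi f=s_i\,\mathcal I^{ij}\,\mathrm E[s_jf]$, and it annihilates constants.

We also make the usual smoothness assumptions. The functions $\partial_i\partial_j\rho/\rho$, $L_t$ and $\log(\rho/\rho^\star_t)$ lie in $L^2(\rho)$. The integrals $\int\rho$, $\int\partial_i\rho$, $\mathcal I_{ij}$, $\mathrm E L_t$ and $\mathrm E[s_i\log(\rho/\rho_t^\star)]$ may be differentiated in $\theta$ under the integral sign, the last also in $t$, and the resulting expectations are continuous away from the jumps of $L_t$. These assumptions hold when $\mathcal H$ is finite, and for Gaussians with losses of polynomial growth.

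FR-NGD is the flow $\mathcal I_{ij}\dot\theta^j=-\partial_i\mathrm E L_t$, or equivalently $v_t=-\Pi L_t$. The theorem of Raab et al. (2022) says that this velocity minimizes the natural deviation $\mathcal E(u)=\frac12\|u+L_t-\mathrm EL_t\|^2$ over $u\in\mathcal T_\rho$.

#### 2.3.1 Anchored Gradient Flow

**Definition 1.** For a piecewise continuous rate $\lambda_t\ge0$, *the anchored flow* starts at $\rho_0$ and obeys
$$v_t=-\Pi\big(L_t+\lambda_tg_t\big),\qquad g_t=\log(\rho_t/\rho_t^\star).\tag{2}$$

FR-NGD is the case $\lambda=0$. The normalizing constant of (1) is never needed, because $\Pi$ removes it. For a fixed loss, (2) reads $v_t=-\Pi[(1+\lambda_tt)L+\lambda_t\log(\rho_t/\rho_0)]$.

#### 2.3.2 Curvature and Transport

**Definition 2.** For $u=u^is_i$ and $v=v^js_j$, *the mixture curvature* is
$$B(u,v)=(1-\Pi)\big(u^iv^j\,\partial_i\partial_j\rho/\rho\big).$$
A field $u_t\in\mathcal T_{\rho_t}$ is *parallel* if $\frac d{dt}(\rho_tu_t)=\rho_tB(u_t,v_t)$. *The transport gain* $\Gamma(t,s)$ is the maximum of $\|u_s\|/\|u_t\|$ over nonzero parallel fields.

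The function $B(u,v)$ has mean zero, is orthogonal to $\mathcal T_\rho$, and does not depend on the parameterization. Being parallel is a linear differential equation for the coefficients $u^i$, so each tangent vector extends to a unique parallel field. The gain depends only on the curve $(\rho_t)$ in $\mathcal M$.

#### 2.3.3 Regular Manifolds

The next condition is an analogue of positive reach (Federer, 1959). It does not involve the loss.

**Definition 3.** $\mathcal M$ is *$K$-regular* at $\rho$ if the following hold.

- For all $u,v\in\mathcal T_\rho$, we have $\|u\|_{12}\le K\|u\|$ and $\|B(u,v)\|_{12}\le K\|u\|\|v\|$.
- For all $\nu\in\mathcal M$ with $\delta=\delta(\rho,\nu)\le1/K$,
$$\|\nu/\rho-1\|_{12}\le K\delta,\qquad\|\rho/\nu-1\|_{12,\nu}\le K\delta,\qquad\|(1-\Pi)(\nu/\rho-1)\|_{12}\le K\delta^2.$$

**Lemma 1** *(Regularity).*

1. If $\mathcal H$ is finite and $\mathcal M$ is embedded in the open simplex, then each compact subset of $\mathcal M$ admits a common constant $K$.
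2. An exponential family is $K(\beta)$-regular at $\rho$ if $\|u\|_r\le\beta r\|u\|$ for all $u\in\mathcal T_\rho$ and $r\ge2$.
3. Every exponential family of Gaussians is $K$-regular everywhere, for an absolute constant $K$. This includes full and diagonal covariances in every dimension.

## 3 Conjugate Natural Selection over Long Horizons

We now state our main results, beginning with the quantities that they compare.

**Definition 4.** *The error* of the flow and *the oracle error* are
$$D_t=\mathrm{KL}(\rho_t\|\rho^\star_t),\qquad D_t^\star=\inf_{\nu\in\mathcal M}\mathrm{KL}(\nu\|\rho^\star_t).$$
A density $\nu$ is *$\varepsilon$-close* to $p$ if $\mathrm{KL}(\nu\|p)\le\varepsilon^2$ and $\|\log(\nu/p)\|_{6/5,\nu}\le\varepsilon$.

The moment requirement in this definition is weak.

**Lemma 2** *(Closeness).* If $D=\mathrm{KL}(\nu\|p)$ and $\|\log(\nu/p)\|_{2,\nu}^2\le1/D$, then $\nu$ is $4\sqrt D$-close to $p$.

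**Theorem 1** *(Trajectory Optimality; Main Result).* For each $K\ge1$ there are constants $c,C>0$, depending only on $K$, with the following property. Let $(\rho_t)_{0\le t\le T}$ solve (2), and let $\mathcal M$ be $K$-regular at every $\rho_t$. Suppose that, for each $t$, some member of $\mathcal M$ is $\varepsilon_t$-close to $\rho^\star_t$, where $\varepsilon_t\le c$ is measurable in $t$. Put
$$\bar\varepsilon_t=\sup_{s\le t}\varepsilon_s,\qquad\Lambda=\sup_{t\le T}\int_0^t\Gamma(t,s)\|v_s\|\,ds,\qquad A_t=\int_0^t\Gamma(t,s)\|v_s\|\,\varepsilon_s\,ds.$$
Then the following hold for all $t\le T$.

**(a) Anchored flow, any manifold.** If $\lambda_s\ge N\|\Pi L_s\|$ on $[0,T]$ for some $N\ge1/c$, then
$$D_t\le D_t^\star+C\,\bar\varepsilon_t^{\,2}/N^2.$$

**(b) FR-NGD, any manifold.** If $\lambda=0$ and $\Lambda^2\bar\varepsilon_T\le c$, then
$$D_t\le D_t^\star+C\,\Lambda^2\bar\varepsilon_T^{\,2}.$$

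**(c) FR-NGD, exponential families.** If $\lambda=0$, $\mathcal M$ is an exponential family and $\sup_{s\le T}A_s\le c$, then
$$D_t\le D_t^\star+C\,A_t^2.$$

The proof, in Appendix A.2, studies the tangential error $a_t=\Pi g_t$. An exact identity shows that only mixture curvature creates this error. A separate estimate shows that $\|a_t\|^2$ controls the gap to the global optimum.

**Given $K$, the constants do not depend on the horizon, the dimension or the loss.** If the best approximations exist and satisfy Lemma 2, we may take $\varepsilon_t=4\sqrt{D^\star_t}$. Part (a) then gives
$$\sup_{t\le T}D_t\le(1+16C/N^2)\sup_{t\le T}D^\star_t.$$

The theorem of Raab et al. (2022) is the short-time limit of part (b). To see this, take the setting of Lemma 1(1). As $T\to0$, we have $\Lambda=O(T)$, and $\rho_0$ is $O(T)$-close to every $\rho_t^\star$ with $t\le T$. Hence $D_T\le D^\star_T+O(T^4)$. A curve in $\mathcal M$ that leaves $\rho_0$ with velocity $u$ has error $T^2\mathcal E(u)+o(T^2)$ at time $T$. Dividing by $T^2$ gives $\mathcal E(v_0)\le\mathcal E(u)$.

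The dependence on the path in parts (b) and (c) cannot be improved.

**Theorem 2** *(Sharpness).* Let $\mathcal M$ be the Gaussians on $\mathbb R$. There are absolute constants $c',C',t_0>0$ such that, for every sufficiently small $\varepsilon$, some initial Gaussian and some loss have the following properties on $[0,1/\varepsilon]$. One may take $\varepsilon_t=C'\varepsilon$, and FR-NGD satisfies $\Gamma(t,s)\|v_s\|\le C'$, but
$$D_t-D_t^\star\ge c'\varepsilon^2t^2\qquad(t_0\le t\le1/\varepsilon).$$

In this example FR-NGD reaches an error of order one, although the oracle error stays $O(\varepsilon^2)$. We can also say exactly when FR-NGD loses nothing.

**Theorem 3** *(Exact Optimality).* Let $\mathcal H$ be finite, and let $\mathcal M$ be connected and embedded. FR-NGD satisfies $D_t=D^\star_t$ for all fixed losses, initial points and times of existence if and only if $\mathcal M$ is a mixture family, that is, an open subset of an affine subspace.

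### 3.1 Applications

Let $\mathcal M$ consist of all Gaussians on $\mathbb R^d$, let the loss $L$ be fixed, and write $\rho_t=\mathcal N(m_t,P_t^{-1})$. For strongly convex losses, the path integral $A_t$ can be bounded in advance.

**Theorem 4** *(Uniform Bound for FR-NGD).* Let $\rho_0=\mathcal N(0,I)$, and let $L\in C^2$ satisfy $\kappa^{-1}I\preceq\nabla^2L\preceq\kappa I$. Let $h^\star$ be its minimizer, and put $R^2=d+|h^\star|^2$. There are $c,C>0$, depending only on $\kappa$, such that whenever $\sup_{s\le t}D_s^\star\le c/R^4$, FR-NGD satisfies both
$$D_t\le D_t^\star+CR^4\sup_{s\le t}D^\star_s$$
and
$$D_t\le D^\star_t+C\big(R^4+d\log^2(1+t)\big)\sup_{s\le t}\frac{1+s}{1+t}D_s^\star.$$

The next theorem shows that the factor $d\log^2t$ does occur, and finds its constant. It has no smallness hypothesis.

**Theorem 5** *(Exact Asymptotics).* Let $L\in C^4$ have bounded derivatives of orders two, three and four. Suppose that $L(h)-L(h^\star)\ge\alpha|h-h^\star|^2$ for all $h$ and some $\alpha>0$. Choose affine coordinates with $h^\star=0$ and $\nabla^2L(0)=I$, and put
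$$J=\nabla^3L(0),\qquad\tau_i=\sum_jJ_{ijj}.$$
Let $\lambda\ge0$ be constant. Suppose that the flow exists for all time, with $m_t\to0$ and $P_t^{-1}\to0$. This holds from every initial Gaussian if $L$ is strongly convex. Then, as $t\to\infty$,
$$D_t^\star=\frac{|J|^2}{12\,t}+o(1/t),\qquad D_t=\begin{cases}\dfrac{|\tau|^2\log^2t}{8\,t}+O\Big(\dfrac{1+|\tau|\log t}{t}\Big)&\text{if }\lambda=0,\\[2mm]D_t^\star+o(1/t)&\text{if }\lambda>0.\end{cases}$$
In particular, let $J\ne0$. Then $D_t/D_t^\star\to1$ for every $\lambda>0$, whereas FR-NGD satisfies
$$\lim_{t\to\infty}\frac{D_t}{D^\star_t\log^2t}=\frac{3|\tau|^2}{2|J|^2}\le\frac{d+2}2.$$
In every dimension, some strongly convex loss attains equality.

### 3.2 Limitations

Theorem 1 requires $\varepsilon_t$ to stay below a threshold, and **no continuous flow can dispense with such a threshold**. Consider $\rho^\star_t=(1-t)\mathcal N(0,1)+t\mathcal N(\ell,1)$ on $[0,1]$, with $\ell$ large. The heavier component is always $1$-close to $\rho^\star_t$. A continuous curve of Gaussians starting at $\rho_0^\star$ either ends with mean below $\ell/2$, so that $D_1\ge\ell^2/8$, or has mean $\ell/2$ at some time. In the second case it puts mass at least $2/3$ on the points farther than $\ell/10$ from both $0$ and $\ell$. The $\rho^\star_t$-mass of that set tends to zero as $\ell\to\infty$. In both cases, $\sup_tD_t\to\infty$.

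Unlike the instantaneous theorem, ours needs an invertible Fisher matrix, and $K$ may deteriorate near a singular point or the boundary of a simplex. We treat exact expectations in continuous time. Sampling error and step sizes, which matter more as $\lambda$ grows, are not analyzed.

## 4 Continuous Bayesian Inference

Let each $h$ be a model for observations $x_t$, and let $L_t(h)=-\log h(x_t;t)$. Then (1) is the continuous Bayesian posterior of Raab et al. (2022). If each observation is held for one unit of time, (1) is the ordinary posterior at integer times. The evidence lower bound,
$$\mathrm{ELBO}_t(\nu)=-\mathrm E_\nu\int_0^tL_s\,ds-\mathrm{KL}(\nu\|\rho_0),$$
differs from $-\mathrm{KL}(\nu\|\rho^\star_t)$ by a quantity that does not depend on $\nu$. The following statement is therefore immediate.

**Corollary 6** *(Sequential versus Batch Inference).* On every observation path that satisfies the hypotheses of Theorem 1, the shortfall $\sup_{\nu\in\mathcal M}\mathrm{ELBO}_t(\nu)-\mathrm{ELBO}_t(\rho_t)$ is at most $C\bar\varepsilon_t^{\,2}/N^2$, $C\Lambda^2\bar\varepsilon_T^{\,2}$ or $CA_t^2$, in cases (a), (b) and (c) respectively.

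FR-NGD reads only the current observation, while the anchored flow needs the accumulated log-likelihood. Parts (b) and (c) thus bound what FR-NGD loses by never revisiting the data.

## 5 Conclusion

We have extended conjugate natural selection from an instant to a whole trajectory. FR-NGD matches the oracle on mixture families, and on curved manifolds it falls behind by an amount that we have bounded sharply. Anchoring makes this gap uniformly small for as long as the manifold remains an adequate model of the population.

## A Deferred Proofs

Appendix A.1 proves the lemmas used throughout, and A.2 proves the main result. Appendix A.3 treats sharpness and exact optimality. Appendices A.4 and A.5 treat Gaussians. The symbol $\lesssim$ hides constants that depend only on $\beta$, $K$ or $\kappa$, whichever appears in the statement being proved. In A.5, constants may depend on $L$, $d$, $\rho_0$ and $\lambda$.

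### A.1 Useful Lemmas

**Proof of Lemma 1.** (1) Near a compact subset, an embedded $C^2$ manifold is a graph over each tangent space, on balls of uniform radius and with uniformly bounded second derivatives. Probabilities there are bounded below. Hence $\delta$ and all the norms in Definition 3 are uniformly equivalent to their Euclidean counterparts, and Taylor's theorem gives the bounds.

(2) In an exponential family, $B(u,v)=(1-\Pi)(uv-\mathrm E[uv])$. The hypothesis gives $\|\Pi\phi\|_{12}\lesssim\|\phi\|$ and $\|uv\|_{12}\le\|u\|_{24}\|v\|_{24}\lesssim\|u\|\|v\|$. This proves the first condition of Definition 3.

For the second, write $\nu=\rho\,e^{f-\psi(f)}$ with $f\in\mathcal T_\rho$ and $\psi(f)=\log\mathrm Ee^f$, and let $\sigma=\|f\|$. We have $\|f^j\|_{24}\le(24\beta j\sigma)^j\le j!\,(24e\beta\sigma)^j$. Summing the exponential series shows that, for $\sigma\le\sigma_0(\beta)$,
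$$\psi(f)=\tfrac12\sigma^2+O(\sigma^3),\qquad\|\nu/\rho-1-f\|_{24}\lesssim\sigma^2,\qquad\|\rho/\nu-1\|_{24}\lesssim\sigma.$$
Also $\|\rho/\nu-1\|_{12,\nu}^{12}\le\|\nu/\rho\|\,\|\rho/\nu-1\|_{24}^{12}$, and $(1-\Pi)f=0$. So the three required bounds hold with $\sigma$ in place of $\delta$.

It remains to compare $\sigma$ with $\delta$. We have
$$1-\delta^2/2=\exp\big(\psi(f/2)-\psi(f)/2\big)=1-\sigma^2/8+O(\sigma^3).$$
After shrinking $\sigma_0$, this gives $\delta\ge\sigma/3$ for $\sigma\le\sigma_0$. By convexity of $\psi$, the function $r\mapsto\psi(rf/2)-\psi(rf)/2$ is nonincreasing on $[0,1]$. Hence $\sigma>\sigma_0$ forces $\delta\ge\sigma_0/3$. So $\delta<\sigma_0/3$ implies $\sigma\le3\delta$, as needed.

(3) Gaussian scores are polynomials of degree at most two. For these, hypercontractivity gives $\|u\|_r\le(r-1)\|u\|$ for $r\ge2$ (Janson, 1997, Ch. 5). Apply (2) with $\beta=1$. ∎

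**Proof of Lemma 2.** Let $k=\log(\nu/p)$, and take all norms under $\nu$. We have $D=\mathrm E_\nu[e^{-k}-1+k]$, and $e^{-x}-1+x\ge\min(x^2,|x|)/e$ for real $x$. Split $k=k_1+k_2$, where $k_1=k\mathbf 1_{|k|\le1}$. Then $\|k_1\|_2^2\le eD$ and $\|k_2\|_1\le eD$. By interpolation,
$$\|k\|_{6/5}\le\|k_1\|_2+\|k_2\|_1^{2/3}\|k_2\|_2^{1/3}\le(e^{1/2}+e^{2/3})\sqrt D\le4\sqrt D.\qquad∎$$

**Lemma 3** *(Transport).* Along (2), every parallel field $u$ satisfies
$$\frac d{dt}\mathrm E[ua]=\mathrm E[B(u,v)\,g]-\lambda\,\mathrm E[ua].\tag{3}$$
Moreover,
$$\frac12\frac d{dt}\|a\|^2=\mathrm E[B(a,v)\,g]+\frac12\mathrm E[a^2v]-\lambda\|a\|^2.\tag{4}$$
In an exponential family,
$$\Gamma(t,s)^2\le\max_f\frac{\mathrm{Var}_{\rho_t}f}{\mathrm{Var}_{\rho_s}f},\tag{5}$$
where $f$ ranges over nonconstant linear combinations of the sufficient statistics.

*Proof.* Up to an additive constant, $\dot g=v+L$, and (2) gives $\Pi(v+L)=-\lambda a$. Differentiating $\mathrm E[ua]=\int(\rho u)g$ yields (3). Similarly,
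$$\frac d{dt}\|u\|^2=\frac d{dt}\int\frac{(\rho u)^2}{\rho}=2\mathrm E[uB(u,v)]-\mathrm E[u^2v]=-\mathrm E[u^2v].$$
Fix a time, and choose the parallel field that equals $a$ at that time. The nonnegative function $\|a\|^2-2\mathrm E[ua]+\|u\|^2$ vanishes there, so its derivative vanishes too. This gives (4).

In an exponential family, $f-\mathrm Ef\in\mathcal T_\rho$. Hence $\frac d{dt}\mathrm E[uf]=\mathrm E[B(u,v)f]=0$. Choose $f$ with $f-\mathrm E_{\rho_s}f=u_s$. Then $\|u_s\|^2=\mathrm E_{\rho_t}[u_tf]\le\|u_t\|(\mathrm{Var}_{\rho_t}f)^{1/2}$, which gives (5). ∎

**Lemma 4** *(Static Estimates).* There is $c_0=c_0(K)>0$ with the following property. Let $\mathcal M$ be $K$-regular at $\rho$, let $\delta(\rho,p)\le c_0$, and let $\nu\in\mathcal M$ be $\varepsilon$-close to $p$ with $\varepsilon\le c_0$. Put $g=\log(\rho/p)$ and $a=\Pi g$. Let $\eta=0$ for an exponential family and $\eta=1$ otherwise. Then, for all $u,v\in\mathcal T_\rho$,
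$$\delta(\rho,p)\lesssim\|a\|+\varepsilon,\qquad\|a\|\lesssim\delta(\rho,p)+\varepsilon,\tag{6}$$
$$|\mathrm E[B(u,v)\,g]|\lesssim\|u\|\|v\|\big(\varepsilon+\eta\|a\|^2\big),\tag{7}$$
$$\mathrm{KL}(\rho\|p)\le\inf_{\mu\in\mathcal M}\mathrm{KL}(\mu\|p)+\tfrac12K^2\|a\|^2.\tag{8}$$

*Proof.* Let $\delta=\delta(\rho,\nu)$. Since $\delta(\nu,p)\le\varepsilon$, we have $|\delta-\delta(\rho,p)|\le\varepsilon$. Thus $\delta\le2c_0\le1/K$ for small $c_0$. Write
$$g=k-f,\qquad k=\log(\nu/p),\qquad f=\log x,\qquad x=\nu/\rho.$$

*The term $k$.* For $\phi\in L^{12}(\rho)$, the Cauchy-Schwarz inequality and $\|1/x\|_{12,\nu}\le2$ give
$$\mathrm E_\nu[(\phi/x)^6]\le(\mathrm E_\nu x^{-11})^{1/2}(\mathrm E\phi^{12})^{1/2}\le2^6\|\phi\|_{12}^6.$$
By Hölder's inequality,
$$|\mathrm E[\phi k]|=|\mathrm E_\nu[(\phi/x)k]|\le2\varepsilon\|\phi\|_{12}.\tag{9}$$
In particular, $\|\Pi k\|\le2K\varepsilon$.

*The term $f$.* We have $0\le x-1-\log x\le(x-1)^2/x$. The square of the right side is at most $(x-1)^4$ if $x\ge1$, and at most $x(1/x-1)^4$ if $x\le1$. Regularity therefore gives $\|x-1-f\|^2\le2K^4\delta^4$, and hence
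$$f=\Pi(x-1)+\xi,\qquad\|\xi\|\lesssim\delta^2.\tag{10}$$
Since $\delta=\|\sqrt x-1\|\le\|x-1\|\le K\delta$, it follows that $\|f\|\lesssim\delta$, and that $\|\Pi f\|\ge\delta/2$ for small $c_0$.

*Proof of (6) and (7).* From $a=\Pi k-\Pi f$ we obtain $\delta\lesssim\|a\|+\varepsilon$ and $\|a\|\lesssim\delta+\varepsilon$. This proves (6). By (9), $|\mathrm E[B(u,v)k]|\le2K\varepsilon\|u\|\|v\|$. By (10),
$$|\mathrm E[B(u,v)f]|=|\mathrm E[B(u,v)\xi]|\lesssim\|u\|\|v\|\delta^2\lesssim\|u\|\|v\|(\|a\|^2+\varepsilon).$$
In an exponential family this last expectation is zero, since $f-\mathrm Ef\in\mathcal T_\rho$. This proves (7).

*Proof of (8).* For small $c_0$, (9) and $\|f\|\lesssim\delta$ give $|\mathrm E[\phi g]|\le\|\phi\|_{12}/(2K)$ for all $\phi\in L^{12}(\rho)$. The infimum may be restricted to those $\mu$ with $\mathrm{KL}(\mu\|p)\le\varepsilon^2$. For such $\mu$ we have $\delta':=\delta(\rho,\mu)\le2c_0\le1/K$. With $y=\mu/\rho-1$,
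$$\mathrm{KL}(\mu\|p)-\mathrm{KL}(\rho\|p)=\mathrm{KL}(\mu\|\rho)+\mathrm E[ya]+\mathrm E[g\,(1-\Pi)y].\tag{11}$$
The right side is at least $\delta'^2-K\delta'\|a\|-\delta'^2/2\ge-K^2\|a\|^2/2$. ∎

### A.2 Proof: Trajectory Optimality

**Proof of Theorem 1.** We first choose a small $c_1\le c_0$, and then $c$ much smaller than $c_1$. Both depend only on $K$. Let $T_1\le T$ be the largest time such that $\delta(\rho_t,\rho_t^\star)\le c_1$ on $[0,T_1]$. Lemma 4 applies on this interval. By (6), $\|a_t\|\lesssim c_1$ there, so we may assume $\|a_t\|\le1$. Note that $a_0=0$.

*Case (a).* We have $|\mathrm E[a^2v]|\le\|a\|_4^2\|v\|\le K^2\|a\|^2\|v\|$ and $\|v\|\le\lambda(1/N+\|a\|)$. By (4) and (7), for some $C_1=C_1(K)$,
$$\frac12\frac d{dt}\|a\|^2\le C_1\|a\|\|v\|(\varepsilon+\|a\|)-\lambda\|a\|^2\le\lambda\|a\|\Big[\frac{C_1\varepsilon}N+C_1\|a\|\Big(\frac1N+\varepsilon+\|a\|\Big)-\|a\|\Big].$$
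For small $c_1$, we have $C_1(1/N+\varepsilon+\|a\|)\le\frac12$. Therefore
$$\frac d{dt}\|a\|^2\le\lambda\|a\|\big(2C_1\varepsilon/N-\|a\|\big).$$
On $[0,t]$, the norm $\|a\|$ cannot increase while it exceeds $2C_1\bar\varepsilon_t/N$. Hence $\|a_t\|\le2C_1\bar\varepsilon_t/N$.

*Cases (b) and (c).* Integrate (3) with $\lambda=0$, and maximize over parallel fields with $\|u_t\|=1$. By (7), for some $C_2=C_2(K)$,
$$\|a_t\|\le C_2\int_0^t\Gamma(t,s)\|v_s\|\big(\varepsilon_s+\eta\|a_s\|^2\big)\,ds.\tag{12}$$
In case (c), this says $\|a_t\|\le C_2A_t$.

In case (b), the continuous function $M_t=\max_{s\le t}\|a_s\|$ starts at zero and satisfies $M_t\le C_2\Lambda(\bar\varepsilon_T+M_t^2)$. If $\Lambda\bar\varepsilon_T=0$, continuity forces $M_t=0$. Otherwise, $M_t=2C_2\Lambda\bar\varepsilon_T$ would imply $1\le4C_2^2\Lambda^2\bar\varepsilon_T$, which is false for small $c$. Thus $\|a_t\|\le2C_2\Lambda\bar\varepsilon_T$. Note that $\Lambda\bar\varepsilon_T=(\Lambda^2\bar\varepsilon_T\cdot\bar\varepsilon_T)^{1/2}\le c$.

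*Conclusion.* In every case, $\|a_t\|\lesssim c$ on $[0,T_1]$. By (6), $\delta(\rho_t,\rho^\star_t)\le c_1/2$ there when $c$ is small. Continuity gives $T_1=T$. Substituting the three bounds on $\|a_t\|$ into (8) completes the proof. ∎

### A.3 Proof: Sharpness and Exact Optimality

**Proof of Theorem 2.** Let $\rho_t=\mathcal N(m_t,1)$ with $m_t=1-\cos t$, and put $y=h-m_t$. Then $v_t=y\sin t$. Let $\mathrm{He}_j$ be the monic Hermite polynomials for the standard Gaussian. Define $G_t=\sum_{j=1}^4b_j(t)\mathrm{He}_j(y)$, where
$$b_4=\varepsilon\sin^2t,\qquad b_3=\varepsilon\sin t,\qquad b_2=3\varepsilon\int_0^t\sin^2s\,ds,\qquad b_1=2\int_0^tb_2(s)\sin s\,ds.$$
Take $L_t=\partial_tG_t-v_t$, with the derivative at fixed $h$. Since $G_0=0$, (1) gives $\rho^\star_t\propto\rho_te^{-G_t}$.

The coefficients of $\mathrm{He}_1$ and $\mathrm{He}_2$ in $\partial_tG_t$ are $\dot b_1-2b_2\sin t$ and $\dot b_2-3b_3\sin t$. Both vanish. Thus $-\Pi L_t=v_t$, and $\rho_t$ is the FR-NGD trajectory. We have $\|v_s\|\le1$, and (5) bounds $\Gamma$ because $m_t\in[0,2]$.

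Let $t\le1/\varepsilon$. Then $0\le b_2\le3$. Since $b_2$ is nondecreasing, integration by parts gives $|b_1|\le4b_2$. So $\nu_t\propto\rho_t\exp(-b_1\mathrm{He}_1-b_2\mathrm{He}_2)$ is a Gaussian with bounded mean and precision $1+2b_2\in[1,7]$.

Put $k=b_3\mathrm{He}_3+b_4\mathrm{He}_4$. Then $|k|=O(\varepsilon(1+y^4))$. Since $y\sin t+y^2\sin^2t\ge-\frac14$, we also have $k\ge-8\varepsilon(1+y^2)$. For small $\varepsilon$, these bounds show that $\rho_t^\star$ is normalizable and continuous in $t$, and that
$$\mathrm E_{\nu_t}e^{-k}=1-\mathrm E_{\nu_t}k+O(\varepsilon^2).$$
Because $\log(\nu_t/\rho_t^\star)=k+\log\mathrm E_{\nu_t}e^{-k}$, the density $\nu_t$ is $O(\varepsilon)$-close to $\rho^\star_t$. In particular, $D_t^\star=O(\varepsilon^2)$.

Finally, $\rho_t$ and $\nu_t$ have precisions $1$ and $1+2b_2$, so $\delta(\rho_t,\nu_t)$ is at least a constant multiple of $b_2$. For $t\ge2$ we have $b_2\ge\varepsilon t$. The claim follows from $\sqrt{D_t}\ge\delta(\rho_t,\nu_t)-O(\varepsilon)$. ∎

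**Proof of Theorem 3.** In a mixture family, $B=0$, so (3) gives $a_t=0$. Also $\mu/\rho_t-1\in\mathcal T_{\rho_t}$ for all $\mu\in\mathcal M$. The identity (11) then shows that $\rho_t$ is optimal.

Conversely, fix $\rho_0$ and $u,v\in\mathcal T_{\rho_0}$, and take $L=B(u,v)-v$. Then $v_0=v$, and $g_t=tB(u,v)+o(t)$. Extend $u$ to a parallel field. By (3),
$$\mathrm E[u_ta_t]=\tfrac12t^2\|B(u,v)\|^2+o(t^2).$$
If $\rho_t$ is optimal, then $\partial_i\mathrm{KL}(\rho\|\rho_t^\star)=\mathrm E[s_ig_t]$ vanishes at $\rho_t$, so $a_t=0$. Hence $B$ vanishes everywhere. This means that $\partial_i\partial_j\rho$ lies in the span of the vectors $\partial_l\rho$. Along any smooth curve, those vectors solve a linear differential equation, so their span is constant. Being connected, $\mathcal M$ lies in one affine subspace of dimension $n$, and it is open there. ∎

### A.4 Proof: Uniform Bound for Gaussians

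We use two standard facts about $\rho=\mathcal N(m,P^{-1})$. By Gaussian integration by parts, $\Pi\phi$ is the centered quadratic with gradient $\mathrm E\nabla\phi$ at $m$ and Hessian $\mathrm E\nabla^2\phi$. For a quadratic $f$,
$$\mathrm{Var}_\rho f=|P^{-1/2}\nabla f(m)|^2+\tfrac12|P^{-1/2}(\nabla^2f)P^{-1/2}|^2.\tag{13}$$
For a fixed loss, the first fact turns (2) into
$$\dot P=(1+\lambda t)\,\mathrm E\nabla^2L-\lambda(P-P_0),\qquad P\dot m=-(1+\lambda t)\,\mathrm E\nabla L-\lambda P_0(m-m_0).\tag{14}$$

**Proof of Theorem 4.** Write $\hat s=1+s$, and likewise for other times.

*Closeness.* The potential $V_s=|h|^2/2+sL$ of $\rho_s^\star$ is strongly convex. So $\mathrm{KL}(\cdot\|\rho_s^\star)$ has compact sublevel sets in $\mathcal M$, and a best Gaussian $\nu$ exists. Put $k=\log(\nu/\rho^\star_s)$. Stationarity gives $\mathrm E_\nu\nabla k=0$, and shows that $\nu$ has precision $\mathrm E_\nu\nabla^2V_s$. In coordinates that make $\nu$ standard, $\nabla^2k$ therefore has operator norm at most $\kappa^2$. Two applications of the Gaussian Poincaré inequality give $\mathrm{Var}_\nu k\le\kappa^4d$. For $s\le t$ we have $\mathrm E_\nu k=D^\star_s\le c/d$. So Lemma 2 applies when $c$ is small, and we may take $\varepsilon_s=4\sqrt{D_s^\star}$. This function is upper semicontinuous, and hence measurable.

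*Preliminary bounds.* By (14), $\hat sI/\kappa\preceq P_s\preceq\kappa\hat sI$. The mean loss is nonincreasing, so $\mathrm E_{\rho_s}|h-h^\star|^2\le\kappa^2R^2$. Thus the flow exists for all time, and $|m_s|+|\mathrm E\nabla L|\lesssim R$.

*The path integral.* Let $t_1\le t$ be the largest time such that $\|a_s\|\le1$ on $[0,t_1]$, and let $s\le r\le t_1$. Since $\mathrm E\nabla g_s=m_s+s\,\mathrm E\nabla L$, (13) gives $|m_s+s\,\mathrm E\nabla L|\lesssim\hat s^{1/2}$. With the preliminary bounds, this yields $\hat s\,|\mathrm E\nabla L|\lesssim\hat s^{1/2}+R$. By (13) and (14),
$$|\dot m_s|\lesssim\hat s^{-3/2}+R\hat s^{-2},\qquad|m_r-m_s|\lesssim\hat s^{-1/2}+R\hat s^{-1},\qquad\|v_s\|\lesssim\sqrt d\,\hat s^{-1}+R\hat s^{-3/2}.$$
A quadratic $f$ with $\mathrm{Var}_{\rho_s}f=1$ has $|\nabla f(m_s)|\lesssim\hat s^{1/2}$ and $|\nabla^2f|\lesssim\hat s$. Hence $|\nabla f(m_r)|\lesssim\hat s^{1/2}+R$. By (5) and (13), $\Gamma(r,s)\lesssim(\hat s^{1/2}+R)\,\hat r^{-1/2}$. Since $1\le\sqrt d\le R$,
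$$\Gamma(r,s)\|v_s\|\lesssim\hat r^{-1/2}\big(\sqrt d\,\hat s^{-1/2}+R^2\hat s^{-1}\big).$$
Integrating against $\varepsilon_s$ gives
$$A_r\lesssim R^2\sup_{s\le r}\varepsilon_s,\qquad A_r\lesssim\big(\sqrt d\log\hat r+R^2\big)\sup_{s\le r}(\hat s/\hat r)^{1/2}\varepsilon_s.\tag{15}$$

The first bound is $\lesssim\sqrt c$. For small $c$, Theorem 1(c) therefore applies on $[0,t_1]$, and (12) gives $\|a_s\|\le\frac12$ there. So $t_1=t$. Theorem 1(c) and (15) now give both claims. ∎

### A.5 Proof: Exact Asymptotics

The flow and the divergences are invariant under affine changes of $h$, so the choice of coordinates in Theorem 5 loses no generality. Take $L(0)=0$. Put $z=\sqrt t\,h$, $w=-P_0m_0$ and $b=w+\tau/2$.

**Lemma 5** *(Laplace Expansion).* Let $\nu_t$ be Gaussians whose mean $\mu$ and covariance $S$ in the variable $z$ tend to $0$ and $I$. Then
$$\mathrm{KL}(\nu_t\|\rho^\star_t)=\frac{|J|^2}{12t}+\Big(\frac12+O(t^{-1/2})\Big)\Big|\mu+\frac b{\sqrt t}\Big|^2+\Big(\frac14+o(1)\Big)|S-I|^2+o(1/t).$$

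*Proof.* Let $\gamma=\mathcal N(0,I)$. In the variable $z$, Taylor's theorem gives $\rho_t^\star\propto\gamma e^{-\Phi}$, where
$$\Phi=t^{-1/2}\varphi+\zeta_t,\qquad\varphi=w\cdot z+\tfrac16J[z,z,z],\qquad|\zeta_t|\lesssim(|z|^2+|z|^4)/t.$$
Thus $\mathrm{KL}(\nu_t\|\rho_t^\star)=\mathrm{KL}(\nu_t\|\gamma)+\mathrm E_{\nu_t}\Phi+\log\mathrm E_\gamma e^{-\Phi}$. We expand each term.

The first is $|\mu|^2/2+(\frac14+o(1))|S-I|^2$.

For the second, write $\varphi=b\cdot z+\varphi_3$, where $\varphi_3=\frac16(J[z,z,z]-3\tau\cdot z)$ is the Hermite component of degree three. Then $\mathrm E_{\nu_t}\varphi_3=\frac16J[\mu,\mu,\mu]+\frac12J[\mu,S-I]$. Also $\int(|z|^2+|z|^4)|\nu_t-\gamma|\to0$. Hence
$$\mathrm E_{\nu_t}\Phi=\frac{b\cdot\mu}{\sqrt t}+O\Big(\frac{|\mu|^2+|S-I|^2}{\sqrt t}\Big)+\mathrm E_\gamma\zeta_t+o(1/t).$$

For the third, quadratic growth of $L$ gives $\gamma e^{-\Phi}\lesssim e^{-\alpha'|z|^2}$ for some $\alpha'>0$. The region $|z|>t^{1/10}$ is therefore negligible. On its complement, $\Phi\to0$ uniformly, and we expand $e^{-\Phi}$ to second order. Since $\mathrm E_\gamma\varphi=0$ and $\mathrm E_\gamma\varphi^2=|b|^2+|J|^2/6$,
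$$\log\mathrm E_\gamma e^{-\Phi}=\frac{|b|^2}{2t}+\frac{|J|^2}{12t}-\mathrm E_\gamma\zeta_t+o(1/t).$$
Add the three terms, and use $|\mu|^2\le2|\mu+b/\sqrt t|^2+O(1/t)$ in the error term. ∎

**Proof of Theorem 5.** *The oracle.* Lemma 5 gives $\mathrm{KL}(\gamma\|\rho_t^\star)\to0$ in the variable $z$. By Pinsker's inequality, Gaussians whose error is within $t^{-2}$ of $D^\star_t$ converge to $\gamma$ in total variation. Their parameters therefore converge, and Lemma 5 gives $D^\star_t\ge|J|^2/(12t)+o(1/t)$. The choice $\mu=-b/\sqrt t$, $S=I$ gives the matching upper bound.

*Convergence for strongly convex losses.* Integrating (14) gives
$$P_t-P_0=\int_0^te^{-\lambda(t-s)}(1+\lambda s)\,\mathrm E_{\rho_s}\nabla^2L\,ds,\qquad\int_0^te^{-\lambda(t-s)}(1+\lambda s)\,ds=t.\tag{16}$$
If $L$ is strongly convex, the eigenvalues of $P_t$ are thus comparable to $1+t$. The equation for $m$ has linear growth, so the flow exists for all time. For $t\ge1$, put $\omega=\lambda+1/t$. Then
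$$\dot m=-\omega\,tP^{-1}\big[\nabla L(m)+O(t^{-1/2}+|m|/t)\big].$$
Strong convexity gives $|m|^2+L(m)\lesssim|\nabla L(m)|^2$. For large $t$, we obtain $\frac d{dt}L(m)\le\omega\,(-c'L(m)+C'/t)$ with constants $c',C'>0$. Since $\int^\infty\omega\,dt=\infty$, it follows that $m_t\to0$.

*Common estimates.* From now on, assume only that $m_t\to0$ and $P_t^{-1}\to0$. Then $\mathrm E\nabla^2L\to I$, so (16) gives $P_t/t\to I$. Taylor's theorem yields
$$\mathrm E\nabla^2L=I+O(|m|+1/t),\qquad\mathrm E\nabla L=m+\tfrac12J[P^{-1}]+O(|m|^2+t^{-3/2}),\tag{17}$$
where $J[S]_i=\sum_{j,l}J_{ijl}S_{jl}$.

*The case $\lambda=0$.* Let $y=Pm$. By (14) and (17),
$$\dot y=(\mathrm E\nabla^2L)m-\mathrm E\nabla L=-\tfrac12J[P^{-1}]+O(|m|^2+t^{-3/2}).\tag{18}$$
Since $|m|^2=o(1)|y|/t$, we have $|\dot y|\le|y|/(4t)+O(1/t)$ for large $t$. Grönwall's inequality gives $y=O(t^{1/4})$, so $m=O(t^{-3/4})$. By (16) and (17), $P^{-1}=I/t+O(t^{-7/4})$. Now (18) reads $\dot y=-\tau/(2t)+O(t^{-3/2})$, and therefore
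$$m_t=-\frac{\tau\log t}{2t}+O(1/t).$$
Apply Lemma 5 with $\mu=\sqrt t\,m_t$ and $S=tP_t^{-1}=I+O(t^{-3/4})$. This gives the stated expansion of $D_t$.

*The case $\lambda>0$.* By (14) and (17), $\dot m=-\lambda(m+b/t)+o(|m|+1/t)$. So $y=tm+b$ satisfies $\dot y=-\lambda y+o(1+|y|)$, which implies $y\to0$. In particular, $m=O(1/t)$, and (16) and (17) give $P_t=tI+O(1)$. Thus $\mu+b/\sqrt t=o(t^{-1/2})$ and $S=I+O(1/t)$. Lemma 5 gives $D_t=|J|^2/(12t)+o(1/t)$.

*The extremal ratio.* Put $U_{ijl}=\tau_iI_{jl}+\tau_jI_{il}+\tau_lI_{ij}$. Then $\langle J,U\rangle=3|\tau|^2$ and $|U|^2=3(d+2)|\tau|^2$. The Cauchy-Schwarz inequality gives $3|\tau|^2\le(d+2)|J|^2$. Equality holds when $J_{ijl}=q_iI_{jl}+q_jI_{il}+q_lI_{ij}$ for a vector $q\ne0$. This tensor is realized by
$$L(h)=\tfrac12|h|^2+\tfrac12(q\cdot h)\,|h|^2\chi(h),$$
where $\chi$ is smooth, compactly supported and equal to one near the origin. For small $q$, this loss is strongly convex. ∎
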